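# Acute Corners Determine When Sampling-based Safe Reinforcement Learning Is Optimal

Claude

*Autonomous unpublished manuscript*

## Abstract

Sampling-based safe reinforcement learning (RL) enforces hard constraints by truncating a stochastic policy to the set of safe actions. Its existing guarantee is convergence to stationarity. We determine when this can be strengthened to optimality, for fixed-variance Gaussian policies truncated to simple polytopes. Stochastic policy gradient reaches the optimum for every affine reward if and only if no two facets of the polytope meet at an acute angle. The positive half holds for all control-affine Markov decision processes (MDPs) with finitely many states. With one acute angle, there are rewards for which the method converges with positive probability, from every initialization, to an action that is not even locally optimal. With $n$ actuators and one safety constraint, it can earn as little as a $1/n$ fraction of the optimum, which is asymptotically tight from a uniform start. Finally, for generic affine rewards, the projection safety filter succeeds on every simple polytope on which truncation always succeeds, and also on every polygon.

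## 1 INTRODUCTION

There are two common ways to keep an exploring agent inside a set of safe actions. A safety filter projects each proposed action onto the set. The sampling-based method of Suttle et al. (2024) instead conditions the policy on the set, and then applies policy gradient to the truncated policy. Suttle et al. give a stationarity guarantee for the resulting algorithm, Safe-RPG, and present it as an advantage over filtering. They also suggest that it can be strengthened to approximate local optimality.

When the constraints bind, a small gradient says little about the learned controller. A truncated Gaussian of fixed variance can concentrate on the boundary only by sending its mean to infinity. The gradient and Hessian of the objective then vanish at every vertex, good or bad. What matters is which vertex the algorithm selects.

In this paper we answer that question for polytopes, which are the safe action sets produced by actuator limits and control barrier functions (CBFs) in control-affine systems (Ames et al., 2019). If no dihedral angle is acute, stationarity improves to almost sure global optimality (Theorem 1). If one is acute, even local optimality of the limiting action can fail (Theorem 2), and almost all of the attainable reward can be lost (Theorem 3). These failures occur with affine rewards, for which the objective has no stationary point and is affine in the mean action. They also occur with exact gradients. In the plane, the safety filter avoids them (Theorem 4).

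### 1.1 Related Work

Truncated policies are developed further by Stolz et al. (2025), who study how to evaluate and sample them. Learning through a projection is analyzed by Gros et al. (2020) and Markgraf et al. (2025). Oh et al. (2025) show that a sufficiently permissive filter preserves the optimal value, and that convergence theorems valid for general MDPs carry over to filtered ones. These results do not identify the limit of Gaussian policy gradient under either mechanism.

For finite action sets, tabular softmax policy gradient is globally convergent (Agarwal et al., 2021; Mei et al., 2020). Our proof of Theorem 1 follows the outline of Agarwal et al.: show that the values converge, then contradict suboptimality using an eventually monotone function of the parameters.

The closest work concerns log-linear policies in finite bandits (Mei et al., 2023; Lin et al., 2025). Lin et al. give a three-action example in which policy gradient fails although the reward is linear in the features. They also give sufficient conditions for success in terms of inner products of feature differences. So the possibility of failure under linear rewards, and the relevance of angles, are known for finitely many actions. We obtain a necessary and sufficient condition for continuous actions in every dimension, with sufficiency for MDPs. For continuous actions, Chen et al. (2026) prove global convergence of the log-linear gradient flow under entropy regularization. Their argument keeps the parameters bounded, whereas in our unregularized problem they diverge.

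Exponential tilts of a convex body also underlie the entropic barrier of Bubeck and Eldan (2015). Our main estimate for them uses integration by parts in the manner of Stein's method.

## 2 PROBLEM SETTING

Consider a discounted MDP with finite state space $\mathcal X$, reward $r$, transition kernel $\mathcal P$, discount $\gamma\in[0,1)$, and an initial distribution $\nu$ of full support. Actions lie in a box $\mathcal U\subset\mathbb R^n$, and $C(x)\subset\mathcal U$ is the set of safe actions at $x$. The MDP is *control-affine* if $r(x,u)$ and $\mathcal P(x'|x,u)$ are affine in $u\in C(x)$.

**Assumption 1.** Each safe action set is a simple $n$-dimensional polytope: exactly $n$ facets pass through each vertex.

This is the usual linear independence constraint qualification, and it holds for generic constraints. For such a polytope $C$, let $a_i$ be the outer unit normal of facet $i$. Let $s_i(u)=\max_{w\in C}\langle a_i,w\rangle-\langle a_i,u\rangle$ be its slack, and let $I(v)$ be the set of facets through a vertex $v$.

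**Definition 1.** $C$ is *acute* if $\langle a_i,a_j\rangle<0$ for some two facets that intersect. Otherwise it is *non-acute*.

Thus $C$ is acute when some interior dihedral angle is below $90^\circ$. Boxes are non-acute. Simplices of dimension at least two are acute, because their normals have a positive linear dependence.

Fix a smooth function $h:\mathbb R^n\to(0,\infty)$. For $\theta=(\theta_x)_{x\in\mathcal X}$, truncating the density $\pi_\theta(u|x)\propto h(u)e^{\langle\theta_x,u\rangle}$ on $\mathcal U$ gives

$$\pi^C_\theta(u|x)\propto h(u)\,e^{\langle\theta_x,u\rangle}\,\mathbf 1\{u\in C(x)\}.$$

For $h(u)=e^{-|u|^2/2\sigma^2}$, this is the Gaussian $\mathcal N(\sigma^2\theta_x,\sigma^2I)$ conditioned on safety. Its score is $u-m_x(\theta)$, where $m_x$ is the mean action.

Let $V_\theta,Q_\theta$ be the value functions of $\pi^C_\theta$, and put $J(\theta)=(1-\gamma)\sum_x\nu(x)V_\theta(x)$. The policy gradient theorem (Sutton et al., 2000) gives

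$$\nabla_{\theta_x}J=d_\theta(x)\,g_x(\theta),\qquad g_x(\theta)=\operatorname{Cov}_{u\sim\pi^C_\theta(\cdot|x)}\big(u,Q_\theta(x,u)\big),\tag{1}$$

where $d_\theta(x)\ge(1-\gamma)\nu(x)$ is the discounted occupancy. We study the iteration

$$\theta_{k+1}=\theta_k+\alpha_kG_k.\tag{2}$$

**Assumption 2.** The stepsizes are positive and deterministic, with $\sum\alpha_k=\infty$ and $\sum\alpha_k^2<\infty$. Given the past, $G_k$ has mean $\nabla J(\theta_k)$ and second moment at most $B^2$.

This covers exact gradients. It also covers Safe-RPG with the exact score, which is what we mean by Safe-RPG below. There the update at the sampled state $x$ is $\hat Q_k(u_k-m_x(\theta_k))$, where $u_k$ is drawn from the policy and $\hat Q_k=\sum_{t=0}^T\gamma^{t/2}r_t$ is the random-horizon estimate of Zhang et al. (2020).

Our examples are *static*: there is a single state, so that $J(\theta)=\mathbb E_\theta r(u)$ and $\nabla J=\operatorname{Cov}_\theta(u,r)$. A static problem is also an instance of the deterministic setting of Suttle et al. Take state space $\mathcal U$, dynamics $x_{t+1}=u_t$, safe state set $C$, and a state-independent policy. Their six numbered assumptions then hold on all of $\mathbb R^n$. They describe the parameter set as compact, but their algorithm does not project onto it, and neither does (2). Theorem 2(iii) treats compact parameter sets.

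Suttle et al. propose estimating the score from a fixed number $M$ of uniform samples $w_l\in C(x)$. For our policies, this replaces $m_x$ by $\hat m=\sum_lw_l\pi_\theta(w_l|x)/\sum_l\pi_\theta(w_l|x)$. Such ratios are well known to be biased, and here the bias destroys even stationarity.

**Proposition 1.** *Take the static problem with $C=[0,1]$ and $r(u)=u-2$. For every fixed $M$, the iteration that uses $\hat m$ satisfies $\inf_k|\nabla J(\theta_k)|>0$ almost surely.*

We therefore give the method an unbiased gradient throughout. One is available without any integration, by replacing $m_x$ with a second, independent draw from the truncated policy.

## 3 THEORETICAL RESULTS

We first compute the gradient near a corner (§3.1). We then prove the two halves of the characterization (§3.2, §3.3), quantify the loss (§3.4), and compare with safety filters (§3.5). Assumptions 1 and 2 are in force, and proofs are in the supplementary material. The letters $K$ and $\kappa$ denote positive constants, independent of $\theta$ and $k$, that may change between occurrences.

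### 3.1 Policy Gradients Near a Corner

Let $\Xi_k=\sum_{j<k}\alpha_j(G_j-\nabla J(\theta_j))$ be the accumulated noise. It is an $L^2$-bounded martingale, so it converges almost surely. Doob's inequality gives, conditionally on the history before step $k_0$,

$$\Pr\Big(\sup_{k\ge k_0}|\Xi_k-\Xi_{k_0}|>L\Big)\le B^2L^{-2}\sum_{k\ge k_0}\alpha_k^2.\tag{3}$$

We also use a standard fact from stochastic approximation (cf. Bertsekas and Tsitsiklis, 2000).

**Lemma 1.** *Let $J$ and $F$ be bounded, with bounded derivatives up to order three, and suppose $\langle\nabla F,\nabla J\rangle\ge0$. Almost surely, $\theta_{k+1}-\theta_k\to0$, $\nabla J(\theta_k)\to0$, and $F(\theta_k)$ converges.*

Now fix one polytope $C$ and $\theta\in\mathbb R^n$. Choose a vertex $v$ maximizing $\langle\theta,\cdot\rangle$ over $C$. Then

$$\theta=\sum_{i\in I(v)}\lambda_ia_i,\qquad\lambda_i\ge0.$$

Set $\lambda_i=0$ for the other facets. When $\lambda_i$ is large, the slack $s_i$ behaves like an exponential variable of rate $\lambda_i$. The next lemma makes this precise uniformly in the other multipliers, which may be of very different sizes. Norms and moments are taken under $\pi^C_\theta$, and $Yg=\langle Y,\nabla g\rangle$ for a vector field $Y$.

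**Lemma 2.** *The following hold with $K$ depending only on $C$ and $h$.*

*(a) For every facet, $\|s_i\|_4\le K/(1+\lambda_i)$. For every affine function $q=q(v)+\sum_{i\in I(v)}c_is_i$,*

$$q(v)^2+\sum_{i\in I(v)}\frac{c_i^2}{(1+\lambda_i)^2}\le K\,\mathbb Eq^2.\tag{4}$$

*(b) There are smooth vector fields $Y_i$, independent of $\theta$, with $|Y_is_j-\delta_{ij}|\le Ks_j$ on $C$ for all facets $i,j$. If $\lambda_i>0$, then $|\lambda_i\mathbb Es_i-1|\le K/\lambda_i$, and for every continuously differentiable $g$ and every $c\in\mathbb R$,*

$$\big|\lambda_i^2\operatorname{Cov}(s_i,g)-c\big|\le K\Big(\|Y_ig-c\|_2+\|g-\mathbb Eg\|_2+|c|/\lambda_i\Big).\tag{5}$$

Define the edge vectors at $v$ by $\langle a_j,e_i\rangle=-\delta_{ij}$ for $i,j\in I(v)$. Then $u=v+\sum_{i\in I(v)}s_i(u)e_i$ and $\lambda_i=-\langle\theta,e_i\rangle$.

**Corollary 1.** *In a static problem with twice continuously differentiable reward, put*

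$$c_i=\langle\nabla r(v),e_i\rangle,\qquad J_v(\theta)=\sum_{i\in I(v)}\frac{c_i}{\lambda_i}.$$

*As $\lambda_{\min}=\min_{i\in I(v)}\lambda_i\to\infty$, we have $J=r(v)+J_v+O(\lambda_{\min}^{-2})$ and $\nabla J=\nabla J_v+O(\lambda_{\min}^{-3})$.*

### 3.2 Convergence Without Acute Angles

Suppose the policy concentrates on facet $i$, although leaving that facet would increase the reward. By (5), the gradient then decreases $\langle a_i,\theta\rangle$. But on a non-acute polytope,

$$\langle a_i,\theta\rangle=\sum_{j\in I(v)}\lambda_j\langle a_i,a_j\rangle\ge\lambda_i\qquad(i\in I(v)),\tag{6}$$

so concentration forces the same quantity to grow. This contradiction gives our first theorem. Let $V^*$ be the optimal value over all safe policies.

**Theorem 1.** *Suppose every $C(x)$ is non-acute, and let $\theta_0$ be arbitrary.*

*(i) If the MDP is control-affine, then $V_{\theta_k}\to V^*$ almost surely.*

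*(ii) Suppose only that $r$ and $\mathcal P$ are continuously differentiable in $u$. Almost surely, if the policies converge weakly to a deterministic controller $\bar u$, then $\bar u$ is first-order optimal:*

$$\langle\nabla_uQ^{\bar u}(x,\bar u(x)),\,u-\bar u(x)\rangle\le0\quad\text{for all }x\text{ and }u\in C(x).$$

### 3.3 Failure at an Acute Angle

At an acute angle, (6) fails. Pressing the policy against one facet can also press it against a neighboring facet that it should leave.

Call a vertex $v$ a *trap* for $r$ if some $c_i>0$ and there is a vector $\omega=\sum_{i\in I(v)}\lambda_ia_i$, with all $\lambda_i>0$, such that

$$\nabla J_v(\omega)=\omega,\qquad\nabla^2J_v(\omega)\prec I.\tag{7}$$

Since $c_i>0$, the reward increases along a safe edge leaving $v$. A trap is therefore not first-order optimal.

**Theorem 2.** *If $C$ is acute, there are a vertex $v$ and a nonempty open set $\mathcal O\subset\mathbb R^n$ such that $v$ is a trap for every twice continuously differentiable $r$ with $\nabla r(v)\in\mathcal O$. Whenever $v$ is a trap, the static problem has the following properties.*

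*(i) For each $\delta>0$, there is a nonempty open set of initializations from which the policy converges to the point mass at $v$ with probability at least $1-\delta$.*

*(ii) If $r>0$ on $C$, Safe-RPG converges to this point mass with positive probability from every initialization.*

*(iii) For all large $R$, the restriction of $J$ to $\{|\theta|\le R\}$ has a local maximizer $\theta^R$, and $J(\theta^R)\to r(v)$ as $R\to\infty$.*

Taking a positive affine reward with gradient in $\mathcal O$ completes the characterization.

**Corollary 2.** *Fix a simple polytope $C$, any $h$, any initialization, and any stepsizes allowed by Assumption 2. In the static problem, Safe-RPG satisfies $J(\theta_k)\to\max_Cr$ almost surely for every affine $r$ if and only if $C$ is non-acute.*

**Remark 1.** An invertible reparameterization $\theta=A\tilde\theta$ replaces $C$ by $A^\top C$. Since every simplex of dimension at least two is acute, no fixed covariance matrix or fixed preconditioner makes the method succeed for all affine rewards on such a simplex.

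### 3.4 Limits on Value and Rate

We next ask how much can be lost. For $n\ge2$ and $0<\eta\le1$, cut the box $[0,1]^n$ by one safety constraint:

$$C_\eta=\Big\{u\ge0:\ \frac{u_1+\dots+u_{n-1}}{\eta}+u_n\le1\Big\}.$$

For $0<\varepsilon<1-1/n$, let $r$ be the affine reward equal to $1$ at the origin, $1/n+\varepsilon$ at $v=(0,\dots,0,1)$, and $0$ at the other vertices.

**Theorem 3.** *(i) Fix $n,\varepsilon,h,\theta_0,B$, the stepsizes, and $\delta>0$. For all small $\eta$, we have $J(\theta_0)\ge1/n$, and with probability at least $1-\delta$ the policy converges to the point mass at $v$. On this event $J(\theta_k)\to1/n+\varepsilon$, whereas $\sup J=1$.*

*(ii) Conversely, for any $C$ and any affine reward with range $[0,1]$ on $C$, the uniform initial policy ($h\equiv1$, $\theta_0=0$) gives*

$$\mathbb E\lim_kJ(\theta_k)\ge\frac1{n+1}-K\sum_k\alpha_k^2.$$

Part (i) applies to Safe-RPG, for which $B=\sqrt n/(1-\sqrt\gamma)$ works for every $\eta$. Unlimited training then gains at most $\varepsilon$ over the initial policy. From a uniform start with small steps, the worst-case fraction of the optimum lies between $1/(n+1)$ and $1/n$.

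Successful runs are also slow. Put $\tau_k=\sum_{j<k}\alpha_j$.

**Proposition 2.** *Consider a static problem whose affine reward has a unique maximizer. Almost surely on the event $J(\theta_k)\to\max_Cr$,*

$$\max_Cr-J(\theta_k)=\Theta(\tau_k^{-1/3}).$$

Square summability implies $\tau_k=o(\sqrt k)$. Hence no admissible stepsizes give an optimality gap of $O(k^{-1/6})$, while power-law stepsizes attain every smaller positive exponent.

### 3.5 Comparison With Safety Filters

A filtered Gaussian policy draws $w\sim\mathcal N(\theta,\sigma^2I)$ and executes the Euclidean projection $\Pi_C(w)$. Its static objective is $J^\Pi(\theta)=\mathbb E\,r(\Pi_C(w))$. The estimator $\hat Q\,(w-\theta)/\sigma^2$ satisfies Assumption 2 for $J^\Pi$.

**Theorem 4.** *Let $r$ be affine and nonconstant on every edge of $C$. If $C$ is non-acute, or if $n=2$, then iteration (2) applied to $J^\Pi$ satisfies $J^\Pi(\theta_k)\to\max_Cr$ almost surely, from every initialization.*

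The edge condition excludes only finitely many hyperplanes of reward gradients, so it holds for almost every gradient in the set $\mathcal O$ of Theorem 2. For generic affine rewards, filtering is thus guaranteed to succeed on a strictly larger class of simple polytopes than truncation.

## 4 CASE STUDIES

### 4.1 Case Study 1: A Right Triangle

Traps do not require thin sets. Let $C=\{u\ge0:u_1+u_2\le1\}$ and $r(u)=80-79u_1-4u_2$. The reward is positive on $C$, and the origin is optimal. At $v=(0,1)$,

$$J_v(\theta)=\frac4{\theta_2}-\frac{75}{\theta_2-\theta_1}.$$

For $\omega=(-3,2)$, direct calculation gives

$$\nabla J_v(\omega)=\omega,\qquad I-\nabla^2J_v(\omega)=\frac15\begin{pmatrix}11&-6\\-6&6\end{pmatrix}\succ0.$$

So $v$ is a trap. From every initialization, Safe-RPG has positive probability of learning to run the second actuator at full power, although that actuator only incurs cost. The filtered policy learns to switch both actuators off almost surely.

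### 4.2 Case Study 2: One CBF Constraint

In the planar quadcopter problem of Suttle et al., the safe action set is a rectangle cut by a half-plane. If an oblique cut removes one corner, the resulting pentagon is non-acute. If it removes two or three corners, the resulting trapezoid or triangle is acute. Both sides of Corollary 2 therefore occur among sets of this form.

Their experiments use Beta policies on an inscribed rectangle, which our theorems do not cover. For truncated Gaussians, restricting to such a rectangle gives up some safe actions but removes all traps.

## 5 CONCLUSION

For fixed-variance Gaussians truncated to a simple polytope, the stationarity guarantee of sampling-based safe RL improves to optimality for all affine rewards exactly when no dihedral angle is acute. Otherwise the method can converge to an action that is not locally optimal, and can lose nearly all of the reward. We have not treated learned covariances, parameters shared across states, non-simple polytopes, or filtering on acute polytopes in dimension three and higher.

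# Supplementary Material

## A Proofs

**Proof of Proposition 1.** Given $\theta$, the estimate $\hat m$ is independent of $(u,\hat Q)$. The mean update is therefore

$$b(\theta)=J'(\theta)+\frac{J(\theta)}{1-\gamma}\big(m(\theta)-\mathbb E\hat m\big).$$

As $\theta\to\pm\infty$, the policy concentrates at an endpoint, and $\hat m$ tends to the largest or smallest of the $M$ uniform samples. Thus $J'\to0$ and $m-\mathbb E\hat m\to\pm1/(M+1)$. Since $J\le-1$, there is $L$ with $\theta b(\theta)<0$ for $|\theta|\ge L$.

The updates are bounded, so $\Xi'_k=\sum_{j<k}\alpha_j(G_j-b(\theta_j))$ converges almost surely. The sequence $z_k=\theta_k-\Xi'_k$ has bounded increments $\alpha_kb(\theta_k)$, directed toward zero whenever $|z_k|>L+\sup_j|\Xi'_j|$. Hence $z_k$ and $\theta_k$ are bounded. Finally, $J'(\theta)=\operatorname{Var}_\theta(u)$ is positive and continuous. $\square$

**Proof of Lemma 1.** Almost surely $\sum\alpha_k^2|G_k|^2<\infty$, so the increments tend to zero. For any $f$ with bounded gradient and Hessian,

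$$f(\theta_{k+1})-f(\theta_k)=\alpha_k\langle\nabla f,\nabla J\rangle(\theta_k)+\langle\nabla f(\theta_k),\Xi_{k+1}-\Xi_k\rangle+O(\alpha_k^2|G_k|^2).\tag{8}$$

The middle terms are the increments of an $L^2$-bounded martingale, and the last terms are summable. For $f=F$, the first terms are nonnegative and $F$ is bounded. They are therefore summable too, and $F(\theta_k)$ converges.

Taking $f=J$ in the same argument gives $\sum\alpha_k|\nabla J(\theta_k)|^2<\infty$. For $f=|\nabla J|^2$, the first term in (8) is $O(\alpha_k|\nabla J(\theta_k)|^2)$, so $|\nabla J(\theta_k)|^2$ converges. Its limit is zero because $\sum\alpha_k=\infty$. $\square$

**Proof of Lemma 2.** (a) The affine bijection $u\mapsto(s_i)_{i\in I(v)}$ sends $C$ to a set between two fixed cubes $[0,\kappa]^n$ and $[0,K]^n$. Moreover $\langle\theta,u-v\rangle=-\sum\lambda_is_i$. In the variables $t_i=(1+\lambda_i)s_i$, the density is proportional to

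$$e^{-\sum t_i}\cdot h(u)e^{\sum s_i},$$

on a subset of the orthant containing $[0,\kappa]^n$. The second factor lies between positive constants. So the normalized density is at most $Ke^{-\sum t_i}$, and it is bounded below on $[0,\kappa]^n$.

The upper bound gives the moment estimate for $i\in I(v)$, and the estimate is trivial for the other facets. The lower bound gives (4), by equivalence of norms on the affine functions on $[0,\kappa]^n$.

(b) Fix $i$. At each $p\in C$ the active normals are independent. Choose a vector $y_p$ with $-\langle a_j,y_p\rangle=\delta_{ij}$ for every $j$ active at $p$. Choose also a ball around $p$ on whose closure all inactive slacks are positive. Take a finite subcover, and combine the vectors $y_p$ by a smooth partition of unity to obtain $Y=Y_i$.

If $s_j(u)$ is below a fixed positive threshold, every ball of the subcover containing $u$ has $j$ active at its center. Then $Ys_j(u)=\delta_{ij}$. This proves $|Ys_j-\delta_{ij}|\le Ks_j$.

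The field $s_iY$ vanishes on facet $i$ and is tangent to all other facets. For continuously differentiable $f$, the divergence theorem applied to $fs_iY\pi^C_\theta$ gives

$$0=\mathbb E\Big[s_iYf+f\big(Ys_i+s_i\operatorname{div}Y+s_iY\log h+s_i\langle\theta,Y\rangle\big)\Big].$$

Since $\langle\theta,Y\rangle=-\sum_j\lambda_jYs_j$, this rearranges to

$$\lambda_i\mathbb E[s_if]=\mathbb Ef+\mathbb E[s_iYf]+\mathbb E[fs_iW],\tag{9}$$

where

$$W=\frac{Ys_i-1}{s_i}+\operatorname{div}Y+Y\log h-\sum_j\lambda_j(Ys_j-\delta_{ij}).$$

We have $|W|\le K(1+\sum_j\lambda_js_j)$, so (a) gives $\|\lambda_is_iW\|_2\le K$. Taking $f=1$ in (9) yields $|\lambda_i\mathbb Es_i-1|\le K/\lambda_i$. Taking $f=g-\mathbb Eg$ and multiplying by $\lambda_i$ yields

$$\lambda_i^2\operatorname{Cov}(s_i,g)-c=\mathbb E[\lambda_is_i(Yg-c)]+\mathbb E[(g-\mathbb Eg)\lambda_is_iW]+c(\lambda_i\mathbb Es_i-1).$$

The Cauchy–Schwarz inequality gives (5). $\square$

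**Proof of Corollary 1.** Lemma 2(a) gives $\mathbb E|u-v|^2=O(\lambda_{\min}^{-2})$. The expansion of $J$ follows from Taylor's formula and $\mathbb Es_i=\lambda_i^{-1}+O(\lambda_i^{-2})$.

For $i\in I(v)$, the bound on $Y_is_j-\delta_{ij}$ forces $Y_i(v)=e_i$. Hence $Y_ir=c_i+O(|u-v|)$, and (5) gives $\lambda_i^2\operatorname{Cov}(s_i,r)=c_i+O(\lambda_{\min}^{-1})$. Now compare $\nabla J=\sum_i\operatorname{Cov}(s_i,r)e_i$ with $\nabla J_v=\sum_ic_i\lambda_i^{-2}e_i$. $\square$

**Proof of Theorem 1.** (i) *The values converge.* By control-affinity, $V_\theta$ is a smooth function of the mean actions, which range over a compact set. The derivatives of the means are cumulants of bounded variables. Thus $V_\theta(y)$ has bounded derivatives of every order, for each state $y$.

By (1) with initial state $y$, each $\nabla_{\theta_x}V_\theta(y)$ is a nonnegative multiple of $g_x$. Hence $\langle\nabla V_\theta(y),\nabla J\rangle\ge0$. Fix a sample path on which $\Xi_k$ converges and the conclusions of Lemma 1 hold for every $F=V_\theta(y)$. On it, $V_{\theta_k}\to V_\infty$ and $g_x(\theta_k)\to0$ for every $x$.

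Fix $x$, and write $\mathbb E_k$ for expectation under $\pi^C_{\theta_k}(\cdot|x)$. The affine functions $q_k=Q_{\theta_k}(x,\cdot)-V_{\theta_k}(x)$ converge coefficientwise to an affine function $q$. They satisfy $\mathbb E_kq_k=0$ and

$$\mathbb E_kq_k^2=\langle\nabla q_k,g_x(\theta_k)\rangle\to0.$$

Therefore $\mathbb E_kq^2\to0$. Suppose, for a contradiction, that $\max_{C(x)}q>0$.

*The policy settles on one face.* Let $v_k$ and $\lambda_{i,k}$ be the vertex and multipliers of the parameter at $x$. There are finitely many vertices, so (4) shows that $q(v_k)=0$ for large $k$. Then $q$ is a linear combination of the slacks at $v_k$. Let $I_k\subset I(v_k)$ index its nonzero coefficients. These coefficients come from a finite set, so (4) also gives $\min_{i\in I_k}\lambda_{i,k}\to\infty$.

Let $F_k$ be the face on which $s_i=0$ for all $i\in I_k$. If two such faces intersect, they share a vertex. The slacks at that vertex are linearly independent, so the two expansions of $q$ coincide. Thus distinct sets $I_k$ give disjoint faces, which are a positive distance apart.

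By Lemma 2(a) and compactness, the distance from $m_x(\theta_k)$ to $F_k$ tends to zero. The increments of $m_x(\theta_k)$ also tend to zero. So $I_k$ is eventually a fixed set $I$, with

$$q=\sum_{j\in I}c_js_j,\qquad\lambda_{j,k}\to\infty\quad(j\in I).$$

*The contradiction.* Since $\max q>0$, some $i\in I$ has $c_i>0$. By Lemma 2(b),

$$|Y_iq_k-c_i|\le o(1)+K\sum_{j\in I}s_j,$$

and the right side tends to zero in $L^2$. Hence (5) gives $\lambda_{i,k}^2\operatorname{Cov}_k(s_i,q_k)\to c_i$. For large $k$, therefore,

$$\langle a_i,g_x(\theta_k)\rangle=-\operatorname{Cov}_k(s_i,q_k)<0.$$

Since $\Xi_k$ converges, (1) and (2) show that $\langle a_i,(\theta_k)_x\rangle$ is bounded above. But (6) says that it is at least $\lambda_{i,k}\to\infty$.

It follows that $q\le0$ on $C(x)$, for every $x$. Equivalently, $\mathcal BV_\infty\le V_\infty$, where $\mathcal B$ is the Bellman optimality operator over safe actions. Iterating gives $V^*\le V_\infty$. The reverse inequality holds because every iterate is a safe policy.

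(ii) Fix a path on which $\Xi_k$ converges and the policies converge to $\bar u$, and fix $x$. The variance of every slack tends to zero. Applying (4) to the centered slacks gives $\min_{i\in I(v_k)}\lambda_{i,k}\to\infty$. Hence $m_x(\theta_k)-v_k\to0$, and eventually $v_k=\bar u(x)$.

Weak convergence gives $V_{\theta_k}\to V^{\bar u}$. So $Q_{\theta_k}(x,\cdot)$ and its gradient converge uniformly to $Q^{\bar u}(x,\cdot)$ and its gradient. By (5), for $i\in I(\bar u(x))$,

$$\lambda_{i,k}^2\operatorname{Cov}_k\big(s_i,Q_{\theta_k}(x,\cdot)\big)\to c_i:=\langle\nabla_uQ^{\bar u}(x,\bar u(x)),e_i\rangle.$$

If some $c_i>0$, we obtain the same contradiction as in (i). So all $c_i\le0$, which is the claim. $\square$

**Proof of Theorem 2.** *A trap exists.* Let $v$ be a common vertex of two facets with $\langle a_1,a_2\rangle<0$. Let $H\succ0$ be the Gram matrix of the normals at $v$, and let $\mu>0$ be its least eigenvalue. On the open positive orthant, define the continuous function

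$$f(\lambda)=\min_i\frac{(H\lambda)_i}{\lambda_i}.$$

A minimizer of $\lambda^\top H\lambda$ over the probability simplex satisfies $(H\lambda)_i\ge\lambda^\top H\lambda>0$ for all $i$. So $f>0$ at nearby positive vectors. Near the second coordinate vector, $(H\lambda)_1<0$, so $f<0$. By connectedness there is a positive vector $\lambda$ with $-\mu/2<f(\lambda)<0$.

Put $\omega=\sum\lambda_ia_i$ and $c_i=-\lambda_i^2(H\lambda)_i$. Some $c_i$ is positive. In the multiplier coordinates,

$$\Psi(\theta):=J_v(\theta)-\tfrac12|\theta|^2=\sum_i\frac{c_i}{\lambda_i}-\tfrac12\lambda^\top H\lambda.$$

At the chosen $\lambda$, its gradient vanishes and its Hessian is

$$-2\operatorname{diag}\big((H\lambda)_i/\lambda_i\big)-H\preceq(-2f(\lambda)-\mu)I\prec0.$$

This is (7). By the implicit function theorem, (7) has a solution in the open cone for all nearby $c$. The map $\nabla r(v)\mapsto c$ is a linear bijection, which gives $\mathcal O$.

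*A trap captures the iterates.* Now let $v$ be any trap. By (7), there is a closed ball $\{|y-\omega|\le\varrho\}$ inside the open normal cone at $v$ on which

$$\langle\nabla J_v(y)-y,\,y-\omega\rangle\le-\kappa|y-\omega|^2.\tag{10}$$

We claim that for every $L$, all sufficiently large $R$ have the following property. If, for some $k_0$,

$$|\theta_{k_0}-R\omega|\le L\quad\text{and}\quad\sup_{k\ge k_0}|\Xi_k-\Xi_{k_0}|\le L,\tag{11}$$

then the policy converges to the point mass at $v$.

To prove the claim, define

$$R_{k_0}=R,\qquad R_{k+1}=R_k+\frac{\alpha_k}{R_k^2},\qquad y_k=\frac{\theta_k-(\Xi_k-\Xi_{k_0})}{R_k}.$$

Then

$$y_{k+1}=y_k+\beta_k\big(R_k^2\nabla J(\theta_k)-y_k\big),\qquad\beta_k=\frac{\alpha_k}{R_k^2R_{k+1}}\le\frac K{R^3}.$$

Suppose $|y_k-\omega|\le\varrho$, as holds at $k_0$ when $R\ge L/\varrho$. The field $\nabla J_v$ is smooth and homogeneous of degree $-2$. So Corollary 1 and (11) give $R_k^2\nabla J(\theta_k)=\nabla J_v(y_k)+O(1/R)$. By (10),

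$$|y_{k+1}-\omega|^2\le(1-2\kappa\beta_k)|y_k-\omega|^2+K\beta_k/R.$$

This is at most $\varrho^2$ once $R$ is so large that $2\kappa\beta_k\le1$ and $K/R\le2\kappa\varrho^2$. By induction, $y_k$ stays in the ball. Since $\sum\alpha_k=\infty$, we have $R_k\to\infty$. All multipliers at $v$ therefore diverge, and Lemma 2(a) proves the claim.

(i) By (3), choose $L\ge1$ with $\Pr(\sup_k|\Xi_k|>L)\le\delta$. Apply the claim with $k_0=0$ and $|\theta_0-R\omega|<1$.

(ii) Fix $R$ as in the claim for $L=2$, and put $\theta^*=R\omega$. The mean map $m$ has a positive definite Jacobian, namely the covariance matrix. So for each unit vector $w$, the function $t\mapsto\langle w,m(\theta^*+tw)-m(\theta^*)\rangle$ is strictly increasing. By compactness of the sphere, there is $\kappa_0>0$ with

$$\langle\theta-\theta^*,m(\theta)-m(\theta^*)\rangle\ge2\kappa_0|\theta-\theta^*|\qquad\text{whenever }|\theta-\theta^*|\ge1.$$

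Let $A_k$ be the event that $|u_j-m(\theta^*)|\le\kappa_0$ for all $j<k$. It has positive probability, because every policy has a positive density on $C$.

We have $\hat Q_j\ge r_{\min}:=\min_Cr>0$ and $|G_j|\le K$. Put $\Delta_j=|\theta_j-\theta^*|$. On $A_k$, for $j<k$ with $\Delta_j\ge1$,

$$\Delta_{j+1}^2\le\Delta_j^2-2\alpha_jr_{\min}\kappa_0+K^2\alpha_j^2.$$

From some deterministic index on, the right side is at most $\Delta_j^2-\alpha_jr_{\min}\kappa_0$, and $\Delta_j<1$ implies $\Delta_{j+1}\le2$. The value of $\Delta_j$ at that index is deterministically bounded, and $\sum\alpha_j=\infty$. Hence $\Delta_k\le2$ on $A_k$ for all large $k$.

Take such a $k_0$, large enough that the right side of (3) is below one for $L=2$. Then (11) has positive probability.

(iii) Let $D=\{y:|y-\omega|\le\varrho,\ |y|\le|\omega|\}$. By (10), $\omega$ is the unique maximizer of $\Psi$ on $D$. It is therefore also the unique maximizer of $J_v=\Psi+|\cdot|^2/2$ on $D$.

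By Corollary 1, $t(J(ty)-r(v))\to J_v(y)$ uniformly on $D$ as $t\to\infty$. So maximizers $y_t$ of $y\mapsto J(ty)$ on $D$ converge to $\omega$. For large $t$, the constraint $|y-\omega|\le\varrho$ is inactive at $y_t$. Then $ty_t$ is a local maximizer of $J$ on the ball of radius $t|\omega|$, and its value tends to $r(v)$. $\square$

**Proof of Theorem 3.** (i) Put $p=1/n+\varepsilon$ and write $\theta=(\theta',t)\in\mathbb R^{n-1}\times\mathbb R$. Use the coordinates

$$u=(\eta Sb,\,1-S),\qquad S\in[0,1],\quad b\in\mathbb R^{n-1}_{\ge0},\quad b_0:=1-\sum_{i=1}^{n-1}b_i\ge0.$$

Then $r=p-S(p-b_0)$. The density of $(S,b)$ is proportional to

$$S^{n-1}e^{-tS}h(0,1-S)\,e^{\psi},\qquad|\psi|\le\eta S(|\theta'|+K_h),$$

where $K_h$ is a Lipschitz constant of $\log h$ on $[0,1]^n$.

Call the law with $\psi=0$ the reference law. Under it, $b$ is uniform and independent of $S$, and $\mathbb Eb_0=1/n$. As $\eta\to0$, therefore, $J(\theta_0)\to p-\varepsilon\,\mathbb E_{\rm ref}S>1/n$.

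By (3), choose $T$, independent of $\eta$, such that the event $A=\{|\theta_0|+\sup_k|\Xi_k|\le T\}$ has probability at least $1-\delta$. All constants below are also independent of $\eta$.

For $t\ge-T$, put $\ell=1+T+t\ge1$ and $X=\ell S$. Under the reference law, the density of $X$ is within constant factors of $x^{n-1}e^{-x}$ on $[0,\ell]$. In particular $\operatorname{Var}_{\rm ref}X\ge\kappa$. Suppose that, for some $\beta\le1/2$,

$$t\ge-T\quad\text{and}\quad\eta(|\theta'|+K_h)\le\beta\ell.\tag{12}$$

Then $|e^\psi-1|\le\beta Xe^{X/2}$. So the expectation of any function bounded in absolute value by $1+X^2$ differs from its reference value by at most $K\beta$. Consequently

$$\ell^2\partial_tJ=\operatorname{Cov}\big(X,X(p-b_0)\big)=\varepsilon\operatorname{Var}_{\rm ref}X+O(\beta),$$

$$\ell^2|\nabla_{\theta'}J|=\eta\,\big|\operatorname{Cov}\big(Xb,X(p-b_0)\big)\big|\le K.$$

Fix $\beta$ small enough that (12) implies

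$$\partial_tJ\ge\kappa_1\ell^{-2},\qquad|\nabla_{\theta'}J|\le K_1\partial_tJ,\tag{13}$$

for some positive constants $\kappa_1,K_1$. Take $\eta\le\beta/(T+K_h+K_1)$.

We show by induction that on $A$ every iterate satisfies (12). Let $D_k=\sum_{j<k}\alpha_j\partial_tJ(\theta_j)$. If (12) holds for all $j<k$, then (13) gives

$$D_k\ge0,\qquad|t_k-D_k|\le T,\qquad|\theta'_k|\le T+K_1D_k.$$

Hence $t_k\ge-T$ and $\ell_k\ge1+D_k$, so (12) holds at $k$ by the choice of $\eta$.

It follows that $D_{k+1}\ge D_k+\kappa_1\alpha_k(1+2T+D_k)^{-2}$, so $D_k\to\infty$. Thus $\mathbb E_{\theta_k}S\le K/\ell_k\to0$, and the policy converges to the point mass at $v$.

(ii) For $t\in[0,1]$, contract $C$ toward a maximizer of $r$ by the factor $1-t$. The image lies in $\{r\ge t\}$, so this set has uniform probability at least $(1-t)^n$. Integrating gives the classical centroid bound $J(\theta_0)\ge1/(n+1)$.

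Taking expectations in (8) with $f=J$ gives $\mathbb EJ(\theta_{k+1})\ge\mathbb EJ(\theta_k)-K\alpha_k^2$. Lemma 1 and bounded convergence finish the proof. $\square$

**Proof of Proposition 2.** Let $v$ be the maximizer, so that all $c_i<0$. On the event in question, $\mathbb E_{\theta_k}(r-r(v))^2\to0$. By (4), $v$ is eventually the vertex associated with $\theta_k$, and $\lambda_{\min}\to\infty$.

Put $D=-J_v$. On the open normal cone,

$$D\asymp\lambda_{\min}^{-1},\qquad|\nabla D|\asymp D^2,\qquad\|\nabla^2D\|\le KD^3.$$

Let $z_k=\theta_k-\Xi_k$ and $D_k=D(z_k)$. Since $\Xi_k$ is bounded, Corollary 1 gives

$$r(v)-J(\theta_k)=(1+o(1))D_k,\qquad\nabla J(\theta_k)=-\nabla D(z_k)+o(D_k^2).$$

Since $z_{k+1}=z_k+\alpha_k\nabla J(\theta_k)$, Taylor's formula yields

$$D_k-D_{k+1}=(1+o(1))\alpha_k|\nabla D(z_k)|^2\asymp\alpha_kD_k^4.$$

Hence $D_{k+1}^{-3}-D_k^{-3}\asymp\alpha_k$ for large $k$. Summing proves the claim. $\square$

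**Proof of Theorem 4.** Rescaling actions and stepsizes, we may take $\sigma=1$. Write $J=J^\Pi$ and $c=\nabla r$. Let $Z$ be a standard Gaussian vector, and let $\bar\Phi$ be the standard normal upper tail. As a Gaussian convolution of a bounded function, $J$ satisfies the hypotheses of Lemma 1. Fix a path on which its conclusions hold and $\Xi_k$ converges.

*The iterates settle at one vertex.* For a face $F$, including $C$ itself, let $N_F$ be its normal cone. The full-dimensional polyhedra $F+N_F$ cover $\mathbb R^n$ and have disjoint interiors. In the interior of $F+N_F$, the Jacobian of $\Pi_C$ is the orthogonal projector $P_F$ onto the direction space of $F$. Since $\Pi_C$ is Lipschitz,

$$\nabla J(\theta)=\sum_F\Pr(\theta+Z\in F+N_F)\,P_Fc.$$

If $\dim F\ge1$, the edge condition gives $\langle c,P_Fc\rangle>0$. Since $\nabla J(\theta_k)\to0$, the probability of each such $F+N_F$ tends to zero.

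Every point of $F+N_F$ lies in a translate of $F+\{w\in N_F:|w|\le1\}$ contained in $F+N_F$. This is a fixed bounded set of positive volume. Therefore $\operatorname{dist}(\theta_k,F+N_F)\to\infty$ whenever $\dim F\ge1$.

The remaining regions $v+N_v$ are closed and disjoint, and the steps tend to zero. So $\theta_k$ eventually stays in one of them, at diverging distance from its boundary. Translate so that this vertex is $v=0$. In this proof, normalize its edge vectors $e_i$ to unit length, and put

$$c_i=\langle c,e_i\rangle\ne0,\qquad y_i=-\langle\theta,e_i\rangle,\qquad y=\min_iy_i.$$

Along the iterates, $y\to\infty$ and $J(\theta_k)\to r(v)$. It remains to show that all $c_i<0$.

*The gradient near the vertex.* Let $\ell$ be the shortest edge length, $w=\theta+Z$, and $\zeta_i=\langle w,e_i\rangle$. If all $\zeta_i\le0$, then $\Pi_C(w)=0$. Consider the disjoint events

$$E_i=\{0<\zeta_i<\ell,\ \ \zeta_j<-\ell\text{ for all }j\ne i\}.$$

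On $E_i$, the vector $w-\zeta_ie_i$ is orthogonal to $e_i$ and has negative inner product with every other $e_j$. So $\Pi_C(w)=\zeta_ie_i$, and the Jacobian maps $c$ to $c_ie_i$.

On $\{\zeta_i>0\}\setminus E_i$, either $\zeta_i\ge\ell$ or $\zeta_i+\zeta_j>-\ell$ for some $j\ne i$. This has probability at most

$$\bar\Phi(y+\ell)+\sum_{j\ne i}\bar\Phi\Big(\frac{2y-\ell}{|e_i+e_j|}\Big)=o(\bar\Phi(y)),$$

because $|e_i+e_j|<2$. Hence

$$\nabla J=\sum_ic_i\bar\Phi(y_i)e_i+o(\bar\Phi(y)).\tag{14}$$

Put $W_{i,k}=\sum_{j<k}\alpha_j\bar\Phi(y_i(\theta_j))$ and $T_k=\sum_iW_{i,k}$. Since $|\theta_k|\to\infty$ and $\Xi_k$ converges, (14) forces $T_k\to\infty$. Summing (14) gives

$$\theta_k=\sum_ic_iW_{i,k}e_i+o(T_k),\qquad|\theta_k|\asymp T_k.\tag{15}$$

Suppose, for a contradiction, that $c_1>0$.

*The non-acute case.* We have $\langle a_1,e_1\rangle\in[-1,0)$ and $\langle a_1,e_j\rangle=0$ for $j\ne1$. By (6) and (15),

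$$0\le y\le y_1\le\lambda_1\le\langle a_1,\theta_k\rangle\le o(T_k).$$

The function $t\bar\Phi(t)$ decreases for $t\ge1$, so $y_i\bar\Phi(y_i)\le y\bar\Phi(y)$. Thus (14) gives $|\langle\theta_k,\nabla J(\theta_k)\rangle|=o(T_k)\bar\Phi(y)$. Also $|\nabla J(\theta_k)|\le K\bar\Phi(y)$ and $\alpha_k\bar\Phi(y)\le T_{k+1}-T_k$. With $z_k=\theta_k-\Xi_k$, we obtain

$$|z_{k+1}|^2-|z_k|^2=o(T_k)\,(T_{k+1}-T_k).$$

Summing gives $|z_k|=o(T_k)$, contrary to (15).

*The planar case.* Let $\chi=\langle e_1,e_2\rangle\in(-1,1)$. If $c_2>0$, then (15) gives

$$-y_1-y_2=(1+\chi)(c_1W_{1,k}+c_2W_{2,k})+o(T_k)\to+\infty,$$

which is impossible. If $c_2<0$, it gives

$$y_2-y_1=(1-\chi)(c_1W_{1,k}-c_2W_{2,k})+o(T_k)\to+\infty.$$

Then $\bar\Phi(y_2)=o(\bar\Phi(y_1))$, so $W_{2,k}=o(T_k)$. By (15), $-y_1=c_1T_k+o(T_k)\to+\infty$, which is again impossible.

Hence all $c_i<0$, and $v$ maximizes $r$ over $C$. $\square$
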